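# Saturation Reveals the Model: Identifiability of Optimization-Based Control Policies from Their First Action

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization-based policies are valued for being interpretable. Yet methods such as DiffOP train the cost and dynamics models inside the policy on control cost alone, and a suitable cost is known to offset a wrong model. We ask whether an optimal policy of this kind must nevertheless contain the true dynamics. For linear-quadratic systems, the answer depends on the actuator limits. Without limits, a continuum of wrong models reproduces the entire optimal plan. With limits, for almost every system with $n\ge4$ states and $m$ inputs, the map from the state to the first action determines $(A,B)$ up to one unavoidable sign. The quadratic cost is unknown, and no state transition is observed. The result holds for every finite horizon $H\ge2\lceil n/m\rceil+3$, which is tight up to a factor of about two, and for the infinite-horizon constrained regulator of a stable system. When the whole plan is executed, no twice continuously differentiable cost can offset a wrong linear model. On compact classes of quadratic planners, excess control cost $\epsilon$ then forces model error $\mathcal O(\sqrt\epsilon)$.

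## 1 Introduction

A controller that solves an optimal control problem carries an explicit model of its environment. An engineer can inspect this model, use its predictions, or keep it when the task changes. All of these uses assume that the model is right.

End-to-end training puts that assumption in doubt. DiffOP (Bian, Feng, and Shi 2024) learns the cost and dynamics of a constrained planner together, from the control cost incurred in the environment. The constraints are known and stay fixed. Prediction error is never penalized, and Gros and Zanon (2020) showed that a planner with a wrong model can act optimally once its cost is adjusted. It therefore seems that optimality should say little about the learned dynamics.

We show that the fixed constraints change this conclusion. When a planned future input saturates, the planner corrects its earlier inputs, and the correction depends on what it believes each input does. Actions that are never executed thus leave kinks in the action that is executed. These kinks determine the model.

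Our contributions are the following:

- We prove that the first-action map of an input-constrained linear-quadratic planner generically determines its dynamics up to sign. Only the true system is generic, and the competing planner may be degenerate. At finite horizons, the competitor may also use time-varying costs with cross terms.
- Under whole-plan execution, we remove the sign and allow the competitor arbitrary smooth costs. We also bound model error by the square root of excess control cost, and this exponent is sharp.
- We show that identifiability fails without the constraints, and that it fails for horizons $H\le\lceil n/m\rceil+1$.

## 2 Related Work

**Optimal Decisions from Wrong Models.** Gros and Zanon (2020) offset model error with a stage cost built from the optimal value functions. Anand et al. (2024) characterize the models that yield optimal decisions through inequalities between advantage functions. Inverse parametric programming realizes any continuous control law by a convex program (Baes, Diehl, and Necoara 2008). Some restriction on the cost is therefore necessary for identifiability, and we show that the usual ones suffice. In the other direction, Richens et al. (2025) extract a transition model from an agent that is competent on a large family of goals. We use a single task, whose cost is unknown.

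**Inverse Optimal Control.** Costs can be recovered under active input constraints (Molloy, Ford, and Perez 2020), and from the first actions of an unconstrained receding-horizon regulator (Jin, Li, and Fridovich-Keil 2026). A recent preprint (arXiv:2612.34825) studies local identifiability of tracking targets from the first actions of a constrained controller. In these works the unknown is the objective. Yu and Ni (2026) also identify the dynamics, using observed state trajectories. Amos et al. (2018) found experimentally that imitating a box-constrained regulator with a known cost can recover its dynamics. We know of no earlier uniqueness theorem for the dynamics from one constrained feedback law with unknown cost.

**Recovering Parameters from Functions.** Hosseinalizadeh et al. (2024) recover system matrices from the matrices of a condensed model predictive control (MPC) problem. This is the closest precedent for the last stage of our proof. Here the condensed matrices are themselves unknown, as is the time order of their variables. Reading hidden parameters from saturations and kinks is an idea from neural network identifiability (Albertini and Sontag 1993; Rolnick and Kording 2020).

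## 3 Constrained Planners with Learned Cost and Dynamics

### 3.1 The Policy Class

A planner $(A,B,c_0,\dots,c_H)$ maps a state $x\in\mathbb R^n$ to the plan

$$
\begin{aligned}
u(x)=\arg\min_u\ & J(x,u):=\sum_{i=0}^{H-1}c_i(x_i,u_i)+c_H(x_H)\\
\text{subject to }\ & x_0=x,\quad x_{i+1}=Ax_i+Bu_i,\quad u_i\in[-1,1]^m .
\end{aligned}\tag{1}
$$

We use three nested classes. A planner is:

- *smooth* if each $c_i$ is $C^2$ and $\nabla_u^2J\succ0$ everywhere;
- *quadratic* if, in addition, each $c_i$ is a quadratic form;
- *standard* if $c_i=\frac12(x_i^\top Qx_i+u_i^\top Ru_i)$ and $c_H=\frac12x_H^\top Px_H$, with $Q,P\succeq0$ and $R\succ0$.

We also allow $H=\infty$. In that case all planners are taken to be standard, with Schur-stable $A$ and no terminal cost.

The environment is a standard planner with $Q,R,P\succ0$. Symbols without hats refer to it. Symbols with hats refer to a learned planner $\theta$ with the same $n$, $m$ and $H$. We write $\nu=\lceil n/m\rceil$.

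**Remark 1.** Replacing $(A,B)$ by $(-A,-B)$ in a quadratic planner multiplies $(x_i,u_i)$ by $(-1)^i$. The first action therefore cannot determine this sign.

### 3.2 Policy Learning

Let $C(\theta)$ be the expected true cost of an episode of length $H$ started at $x\sim\mathcal D$, and let $C^\star=\mathbb E\,J(x,u(x))$. Following DiffOP, we consider two execution modes.

**Trajectory mode.** The horizon is finite and the whole plan is executed. Independent zero-mean exploration noise with a fixed law and finite variance only adds a constant to $C$, so we omit it.

**Step mode.** The horizon is infinite, and the first action $\hat u_0(\cdot)$ is applied at every state visited, without noise.

The true planner attains $C^\star$ in both modes. Strong convexity gives, for every feasible input sequence $v$,

$$
J(x,v)-J(x,u(x))\ge\tfrac12\lambda_{\min}(R)\,\|v-u(x)\|^2 .\tag{2}
$$

A planner that minimizes $C$ must therefore reproduce the true actions that it executes. The question is what this implies about $(\hat A,\hat B)$.

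### 3.3 The Condensed Objective

Index the scalar inputs by pairs $p=(i,a)\in\mathcal I$, where $|p|=i$ is the step and $a$ is the actuator. Put $o=(0,1)$. For a quadratic planner,

$$
J(x,u)=\tfrac12u^\top Mu+u^\top Fx+(\text{a function of }x).\tag{3}
$$

Let $f_p$ be row $p$ of $F$, and let $F_i$ be the block of rows at step $i$. For $H=\infty$ we have $F_i=B^\top SA^{i+1}$, where $S=\sum_{k\ge0}(A^\top)^kQA^k$.

If $j\le|q|$, then $\partial J/\partial u_q$ depends on $(x,u_0,\dots,u_{j-1})$ only through $x_j$. By the chain rule, there is a row vector $g$ with

$$
f_q=gA^j,\qquad M_{q,(i,a)}=gA^{j-1-i}Be_a\quad(i<j).\tag{4}
$$

For invertible $A$, define $X_i=A^{-(i+1)}B$ and $b_{(i,a)}=X_ie_a$. Then

$$
M_{qp}=f_qb_p\qquad\text{whenever }|q|>|p|.\tag{5}
$$

The vectors $b_p$ do not involve the cost. For a smooth planner, (4) and (5) hold pointwise for the second derivatives of $J$.

## 4 Identifiability Analysis

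### 4.1 Identifiability Under General Position

The following conditions concern the true system only. Section 4.2 shows that they hold almost everywhere.

**Assumption 1 (General position).** The matrix $A$ is invertible, and:

- **(G1)** Any $n$ of the rows $f_p$ are linearly independent, as are any $n$ of the vectors $b_p$.
- **(G2)** $M_{op}\ne0$ for all $p$, and $M_{pq}M_{oo}\ne M_{po}M_{oq}$ whenever $p,q\ne o$ and $|p|\ne|q|$.
- **(G3)** If $E$ is a set of $n+1$ indices, not all at the same step, one of which is at an earlier step than $p$, then the rows $(f_q,M_{qp})$, $q\in E$, are linearly independent.
- **(G4)** Let $X=[X_0,\dots,X_\nu]$. If $LX=X\Gamma$ for a matrix $L$ and a signed permutation matrix $\Gamma$, then $\Gamma=\pm I$.
- **(G5)** If $m=1$, the monic characteristic polynomial $\chi(z)=\sum_{k=0}^n\chi_kz^k$ of $A^{-1}$ has nonzero coefficients, $|\chi_1\chi_3|\ne\chi_2^2$, and $\sum_{k=0}^n\chi_kM_{0,k+1}\ne0$.
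- **(G6)** If $H=\infty$, the entries of $(F_0,A)$ are algebraically independent over $\mathbb Q$.

**Theorem 1 (The first action determines the model).** *Let $n\ge4$ and $2\nu+3\le H\le\infty$, and suppose Assumption 1 holds. If a quadratic planner satisfies $\hat u_0(x)=u_0(x)$ for all $x\in\mathbb R^n$, then*

$$(\hat A,\hat B)=\varepsilon\,(A,B)\qquad\text{for some }\varepsilon\in\{-1,1\}.$$

*Moreover, $(\hat M,\hat F)$ is a positive multiple of $(M,F)$ after a signed permutation of the inputs. This permutation acts on each step $i\le\nu+1$ as multiplication by $\varepsilon^i$. In particular, $\varepsilon=1$ if the second actions also agree.*

*Proof.* See Appendix A. At distant states, all but one or two planned inputs saturate. The resulting small problems reveal $(M,F)$ up to scale, relabeling and one further parameter. Identity (5) then restores the time order, eliminates that parameter and yields the model. ∎

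When the whole plan is executed, the learned cost need not be quadratic.

**Theorem 2 (No smooth cost offsets a wrong model).** *Let $n\ge3$ and $2\nu+1\le H<\infty$. Suppose $A$ is invertible and (G1) holds. There is a finite set of states, depending only on the true system, such that every smooth planner whose plan agrees with $u(\cdot)$ near these states has $(\hat A,\hat B)=(A,B)$.*

*Proof.* See Appendix B. ∎

This is consistent with Gros and Zanon (2020). Their construction matches the first action, and it uses value functions that are generally not $C^2$ under constraints.

Exact agreement can also be relaxed to approximate agreement on a bounded set.

**Theorem 3 (Stability).** *Under the hypotheses of Theorem 1 with $H<\infty$, let $\Theta$ be a compact set of quadratic planners. There are $r,c>0$ such that, for all $\theta\in\Theta$,*

$$
\min_{\varepsilon=\pm1}\big\|(\hat A,\hat B)-\varepsilon(A,B)\big\|^2\le c\int_{\|x\|\le r}\|\hat u_0(x)-u_0(x)\|^2\,dx .\tag{6}
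$$

*Proof.* See Appendix C. ∎

### 4.2 Sufficient Conditions for General Position

**Proposition 1.** *Fix any $Q,R,P\succ0$. Condition (G1) holds for Lebesgue-almost every $(A,B)$. If $n\ge4$ and $H\ge2\nu+3$, so does all of Assumption 1. For $H=\infty$, this refers to pairs with Schur-stable $A$.*

*Proof.* See Appendix D. ∎

We can now answer the question of the introduction.

**Corollary 1 (Optimal planners contain the true model).** *Let $n\ge4$ and $H\ge2\nu+3$. Suppose $\mathcal D$ has a finite second moment and a continuous positive density. For every $Q,R,P\succ0$ and almost every $(A,B)$:*

1. *In step mode, every minimizer of $C$ has model $\pm(A,B)$.*
2. *In trajectory mode, every smooth planner that minimizes $C$ has model $(A,B)$.*
3. *In trajectory mode, each compact set of quadratic planners has a constant $c$ such that, on that set,*
$$\|(\hat A,\hat B)-(A,B)\|\le c\sqrt{C(\theta)-C^\star}.$$

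*Proof.* Plans are continuous in $x$, so parts 1 and 2 follow from (2) and Theorems 1 and 2. Inequalities (2) and (6) give part 3 up to sign. The planners whose model is at least as close to $-(A,B)$ as to $(A,B)$ form a compact subset. By Theorem 2 and continuity, $\int_{\|x\|\le r}\|\hat u-u\|^2$ has a positive lower bound on this subset for large $r$. By (2), so does $C-C^\star$, and it remains to enlarge $c$. ∎

Parts 2 and 3 only need the density to be bounded below on a sufficiently large ball.

The exponent in part 3 cannot be improved. Keep the true costs and perturb the model by $\delta$. Then

$$J(x,\hat u)-J(x,u)\le(J-\hat J)(x,\hat u)-(J-\hat J)(x,u)=\mathcal O\big(\delta(1+\|x\|)\|\hat u-u\|\big).$$

Combined with (2), this gives $C(\theta)-C^\star=\mathcal O(\delta^2)$.

## 5 Necessity of the Constraints and the Horizon

The first result shows that the information comes from saturation.

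**Proposition 2.** *Remove the input bounds from (1), and let $2\le H<\infty$.*

1. *Almost every $(\hat A,\hat B)$ is the model of a quadratic planner with $\hat u\equiv u$.*
2. *If $A$ is invertible and Schur stable and $B\ne0$, there is a curve of standard planners with $\hat R=R$ and $\hat u\equiv u$ along which $\det\hat A$ is not constant.*

The second shows that the horizon must be of order $n/m$.

**Proposition 3.** *Keep the input bounds. If $A$ is invertible and $2\le H\le\nu+1$, then infinitely many models belong to quadratic planners with $\hat u\equiv u$.*

*Proof.* Both propositions are proved in Appendix E. ∎

## 6 Conclusion

Actuator limits make the model inside a linear-quadratic planner identifiable from its policy. In the settings above, a planner that minimizes control cost has identified the system, up to sign in step mode, although its training objective contains no prediction error.

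The results have limits. They describe optimal and nearly optimal planners, and do not show that policy gradients reach them. The proofs use states far from the origin, and the constants in Theorem 3 are not explicit. Theorem 1 applies to imitation of a finite-horizon MPC law, but such a law is generally not cost-optimal when executed in receding horizon, so Corollary 1 does not cover that mode. First-action identifiability for $n\le3$, planners with a different horizon, state constraints and nonlinear models are left for future work.

## References

Albertini, F.; and Sontag, E. D. 1993. For neural networks, function determines form. *Neural Networks* 6(7).

Amos, B.; Jimenez, I.; Sacks, J.; Boots, B.; and Kolter, J. Z. 2018. Differentiable MPC for end-to-end planning and control. *NeurIPS*.

Anand, A. S.; Kordabad, A. B.; Zanon, M.; and Gros, S. 2024. Optimality conditions for model predictive control: Rethinking predictive model design. arXiv:2412.18268.

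Baes, M.; Diehl, M.; and Necoara, I. 2008. Every continuous nonlinear control system can be obtained by parametric convex programming. *IEEE Transactions on Automatic Control* 53(8).

Bian, Y.; Feng, J.; and Shi, Y. 2024. DiffOP: Reinforcement learning of optimization-based control policies via implicit policy gradients. arXiv:2411.07484.

Gros, S.; and Zanon, M. 2020. Data-driven economic NMPC using reinforcement learning. *IEEE Transactions on Automatic Control* 65(2).

Hosseinalizadeh, T.; Schlüter, N.; Schulze Darup, M.; and Monshizadeh, N. 2024. Privacy analysis of affine transformations in cloud-based MPC: Vulnerability to side-knowledge. arXiv:2401.05835.

Jin, Z.; Li, J.; and Fridovich-Keil, D. 2026. Characterizing identifiability and generalization for inverse receding-horizon linear-quadratic regulator problems. arXiv:2609.14053.

Molloy, T. L.; Ford, J. J.; and Perez, T. 2020. Online inverse optimal control for control-constrained discrete-time systems on finite and infinite horizons. *Automatica* 120.

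Richens, J.; Abel, D.; Bellot, A.; and Everitt, T. 2025. General agents contain world models. arXiv:2506.01622.

Rolnick, D.; and Kording, K. 2020. Reverse-engineering deep ReLU networks. *ICML*.

*Storage limits and the local identifiability of regional plans in receding-horizon control.* 2026. arXiv:2612.34825.

Yu, M.; and Ni, Y.-H. 2026. Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics. arXiv:2608.11932.

## Appendix A. Proof of Theorem 1: The First Action Determines the Model

### A.1 The plan at distant states

For a quadratic planner, define the linear functionals $\rho_p(x,u)=f_px+\sum_qM_{pq}u_q$. The plan satisfies, for each $p$,

$$
\rho_p(x,u)\,(v-u_p)\ge0\qquad\text{for all }v\in[-1,1].\tag{7}
$$

When $H=\infty$, the entries $M_{pq}$ decay geometrically in $\big||p|-|q|\big|$. The rows of $M$ are thus always absolutely summable.

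For a direction $d\in\mathbb R^n$, let $Z(d)=\{p:f_pd=0\}$ and $\sigma_p(d)=-\operatorname{sign}(f_pd)$.

**Lemma 1.** *For every quadratic planner:*

*(a) Given $x$, a set $Z\subseteq\mathcal I$, and values $\sigma$ off $Z$, at most one $U\in[-1,1]^{\mathcal I}$ equals $\sigma$ off $Z$ and satisfies (7) on $Z$.*

*(b) As $s\to\infty$, $u(x+sd)$ converges coordinatewise to this solution for $(Z(d),\sigma(d))$, which we denote by $U^d(x)$. If $H<\infty$, equality holds for all large $s$, uniformly for bounded $x$.*

*(c) If $Z(d_k)=Z$ for all $k$ and $\sigma(d_k)\to\sigma$ coordinatewise, then $U^{d_k}(x)$ converges to the solution for $(Z,\sigma)$.*

*Proof.* By (7), the difference $\delta$ of two solutions satisfies $\delta_p(M\delta)_p\le0$ for all $p$. For finite $H$, this gives $\delta=0$. For $H=\infty$, summing over $|p|<k$ gives

$$\lambda_{\min}(R)\sum_{|p|<k}\delta_p^2\le4\sum_{|p|<k\le|q|}|M_{pq}|.$$

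The right side is bounded in $k$. Hence $\delta\in\ell^2$ and $\delta^\top M\delta\le0$, so again $\delta=0$.

If $f_pd\ne0$, then (7) forces $u_p(x+sd)=\sigma_p(d)$ for large $s$. If $f_pd=0$, condition (7) does not involve $s$. The box is sequentially compact under coordinatewise convergence, and (7) passes to such limits by dominated convergence. Parts (b) and (c) now follow from (a). ∎

Call $d$ *generic* in a subspace $W$ if the only rows $f_q,\hat f_q$ that vanish at $d$ are those that vanish on all of $W$. There are countably many rows, so generic points are dense in $W$.

To *cross* a hyperplane $W_0\subset W$, take $d_0$ generic in $W_0$ and approach it from each side by points generic in $W$. The two sequences of sign vectors converge. Their limits differ exactly at the rows whose kernel in $W$ is $W_0$. Crossing each kernel in turn and using dominated convergence gives the following fact, which also holds for the rows $f_q$.

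> **(★)** Suppose $\sum_q\eta_q\operatorname{sign}(\hat f_qd)=0$ for all generic $d\in W$, where $\eta\in\ell^1$ and the restrictions $\hat f_q|_W$ in the sum are nonzero and pairwise nonproportional. Then $\eta=0$.

### A.2 Excluding degenerate competitors at infinite horizon

For finite $H$, counting variables will show that the learned rows are in general position. The next lemma replaces that count when $H=\infty$.

**Lemma 2.** *Let $n\ge3$. For $\zeta=(F_0,A)$, put $f_{(i,a)}=e_a^\top F_0A^i$ for $i\ge0$. Suppose the entries of $\zeta$ are algebraically independent over $\mathbb Q$. Let $\hat\zeta$ be any real pair for which some map $\pi:\mathcal I\to\mathcal I$ satisfies*

$$
\hat f_{\pi(o)}\in\mathbb R^\times f_o,\qquad \hat f_{\pi(p)}\in\mathbb R^\times f_p+\mathbb Rf_o\quad(p\ne o).\tag{8}
$$

*Then any $n$ of the rows $\hat f_q$ are linearly independent.*

*Proof.* Each $n\times n$ minor of the rows $f_p$ is a nonzero polynomial in $\zeta$, as one sees by taking $A$ diagonal. So any $n$ rows of a pair with algebraically independent entries are independent. In particular, $\pi$ is injective.

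Put $D=mn+n^2$ and $e=m+n+1$. Let $\mathbb K$ be the field generated over $\mathbb Q$ by the ratios of the coordinates of $f_o$, and by the ratios of the coordinates of each $f_o\wedge f_p$ with $p\neq o$.

*Step 1: $\operatorname{trdeg}\mathbb K\ge D-e$.* By the Jacobian criterion, it suffices to show that the tangent vectors $\delta\zeta$ annihilated by the differentials of these ratios form a space of dimension at most $e$. Such a vector satisfies $f_o\wedge f_p\wedge\delta f_p=0$ for all $p$.

Diagonalize over $\mathbb C$ and write $f_{(i,a)}=\sum_lc_{al}\lambda_l^iw_l$, with the left eigenvectors $w_l$ scaled so that $c_{1l}=1$. The $\lambda_l$, the $w_l$, and the $c_{al}$ with $a\ge2$ are local coordinates for $\zeta$. By algebraic independence, all $c_{al}$ and $\lambda_l$ are nonzero, and distinct unordered pairs have distinct products $\lambda_k\lambda_l$. With $\alpha_l=\delta\lambda_l/\lambda_l$ and $\beta_{al}=\delta c_{al}/c_{al}$,

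$$\delta f_{(i,a)}=\sum_lc_{al}\lambda_l^i\big[(\beta_{al}+i\alpha_l)w_l+\delta w_l\big].$$

Thus $f_o\wedge f_{(i,a)}\wedge\delta f_{(i,a)}$ is an exponential polynomial in $i$, and all its coefficients must vanish. The coefficient of $\lambda_l^{2i}$ gives $\delta w_l=\gamma_lw_l+t_lf_o$ for some scalars $\gamma_l,t_l$. Since $n\ge3$ and $f_o=\sum_lw_l$, we have $f_o\wedge w_k\wedge w_l\ne0$ for $k\ne l$. The coefficients of $i(\lambda_k\lambda_l)^i$ and $(\lambda_k\lambda_l)^i$ then show that $\alpha_l$ and $\beta_{al}+\gamma_l$ do not depend on $l$. As $\beta_{1l}=0$, at most $1+m+n=e$ parameters remain.

*Step 2: a generic rescaling of $\hat\zeta$.* Let $\mathbb F=\mathbb Q(\zeta,\hat\zeta)$. Choose real numbers $d_1,\dots,d_m,s$ and a vector $b\in\mathbb R^n$ whose $e$ entries together are algebraically independent over $\mathbb F$. Set

$$G=I+bf_o,\qquad \zeta'=(F_0',A')=\big(\operatorname{diag}(d)\hat F_0G,\ sG^{-1}\hat AG\big).$$

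The rows of $\zeta'$ are $f'_{(i,a)}=d_as^i\hat f_{(i,a)}G$. They also satisfy (8), so $\mathbb K\subseteq\mathbb Q(\zeta')$.

Call actuator $a$ *flat* if all the rows $\hat f_{(i,a)}$ lie in $\mathbb Rf_o$. Let $r$ be the number of flat actuators. We have $f_o\wedge f'_{(i,a)}=d_as^if_o\wedge\hat f_{(i,a)}$, and by (8) infinitely many of these products are nonzero. Hence $s$, and each $d_a$ with $a$ not flat, is algebraic over $\mathbb F(\zeta')$. After adjoining the other $r$ numbers $d_a$, the vector $b$ is algebraic too, because the rows $\hat f_q$ span. So $\mathbb F(\zeta')$ has transcendence degree at least $e-r$ over $\mathbb F$. Since $\mathbb K\subseteq\mathbb F$,

$$\operatorname{trdeg}\mathbb Q(\zeta')\ge(D-e)+(e-r)=D-r.$$

On the other hand, either all flat rows of $F_0'$ vanish, or one of them is a left eigenvector of $A'$ and the others are multiples of it. In both cases $\operatorname{trdeg}\mathbb Q(\zeta')\le D-r(n-1)$. As $n\ge3$, we get $r=0$, so the entries of $\zeta'$ are algebraically independent. Any $n$ rows $f'_q$ are therefore independent, and so are any $n$ rows $\hat f_q$. ∎

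### A.3 Recovering the objective

**Lemma 3.** *Under the hypotheses of Theorem 1, there are a signed permutation of the learned inputs that fixes step $0$, and numbers $\gamma>0$ and $t$ with $1+tM_{oo}>0$, such that after relabeling*

$$
\hat\rho_p=\gamma\,(\rho_p+tM_{po}\rho_o)\qquad\text{for all }p.\tag{9}
$$

*If $m\ge2$, then $t=0$.*

*Proof.* By Lemma 1(b), $\hat U^d_p\equiv U_p^d$ for every $d$ and every $p$ at step $0$. Put $V=\ker f_o$.

*Step 1: matching the inputs.* For $d$ generic in $\mathbb R^n$, we have $U_o^d=-\operatorname{sign}(f_od)$. This changes when $d$ crosses $V$. For $d$ generic in $V$, we have $Z(d)=\{o\}$ and

$$
U^d_o(x)=\operatorname{sat}\Big(-\frac{f_ox+\sum_{q\ne o}M_{oq}\sigma_q(d)}{M_{oo}}\Big),\tag{10}
$$

where $\operatorname{sat}$ is projection onto $[-1,1]$. By (G1) and (G2), this function changes when $d$ crosses $V\cap\ker f_p$, for each $p\ne o$. By Lemma 1(c), $\hat U^d_o$ can change only across the kernel of a learned row. Hence (8) holds for some map $\pi$, which is injective by (G1).

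If $H<\infty$, then $\pi$ is a bijection. If $H=\infty$, Lemma 2 applies by (G6). In either case, since $n\ge4$:

> **(†)** The row $\hat f_{\pi(o)}$ and any three other learned rows are linearly independent.

In particular, no learned row is zero. For $|p|=0$, comparing $U_p^d$ and $\hat U_p^d$ at generic $d\in\mathbb R^n$ now shows that $\hat f_p$ is a positive multiple of $f_p$. By (†), $\pi(p)=p$ for these indices.

Rename the learned input $\pi(p)$ as $p$, and choose its sign so that $\hat f_p\in\mathbb R_{>0}f_p+\mathbb Rf_o$, leaving step $0$ unchanged. Then $\hat\sigma_p=\sigma_p$ on $V$. Call the learned inputs outside the range of $\pi$ *spare*, and give them coefficient zero in each $\rho_p$.

*Step 2: the row $o$.* For $d$ generic in $V$, formula (10) holds for both planners. Two nonconstant affine functions with the same saturation are equal. Comparing their linear parts, and applying (★) to their constant parts, gives $\hat\rho_o=\gamma_o\rho_o$ with $\gamma_o=\hat M_{oo}/M_{oo}>0$.

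*Step 3: the other rows.* Fix $p\ne o$, and take $d$ generic in $W=V\cap\ker f_p$. Then $Z(d)=\hat Z(d)=\{o,p\}$. Fix the other inputs at their saturated values and solve $\rho_o=\rho_p=0$ for $(u_o,u_p)$. The solution is an affine function of $x$, and it maps onto $\mathbb R^2$ because $f_o$ and $f_p$ are independent. So both $U_o^d(x)$ and $U_p^d(x)$ lie in $(-1,1)$ on a nonempty open set of $x$.

On this set, $\hat U^d_o=U^d_o$ is unsaturated. Step 2 then gives $\rho_o(x,\hat U^d)=0=\rho_o(x,U^d)$. Since $M_{op}\ne0$, it follows that $\hat U^d_p=U^d_p$. This input is therefore unsaturated too, and $\hat\rho_p(x,\hat U^d)=0$.

Subtract from $\hat\rho_p$ the combination of $\rho_o$ and $\rho_p$ that cancels its coefficients of $u_o$ and $u_p$. The remainder does not depend on $d$, and it vanishes at $(x,\hat\sigma(d))$ for an open set of $x$. Its $x$-part is therefore zero. Its other coefficients vanish by (★) and (†). Thus $\hat\rho_p\in\operatorname{span}(\rho_o,\rho_p)$.

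*Step 4: there are no spare inputs.* A spare input $q$ can exist only if $H=\infty$. In that case any $n$ learned rows are independent, so $\hat A$ is invertible. Steps 2 and 3 give $\hat M_{pq}=0$ for every matched $p$, and infinitely many of these come later than $q$ in the learned planner. By (5), $\hat b_q=0$. The corresponding column of $\hat B$ is then zero, so $\hat f_q=0$. This contradicts (†).

*Step 5: symmetry.* For $p\ne o$, put $\bar\rho_p=\rho_p-(M_{po}/M_{oo})\rho_o$. Its coefficients $\bar M_{pq}$ form the Schur complement of $M_{oo}$ in $M$. Since $\hat M_{po}=\gamma_oM_{po}$, Step 3 gives numbers $\gamma_p$ with

$$\hat\rho_p=\gamma_p\bar\rho_p+\gamma_o(M_{po}/M_{oo})\rho_o .$$

Symmetry of $\hat M$ implies $(\gamma_p-\gamma_q)\bar M_{pq}=0$ for $p,q\ne o$. By (G2), these $\gamma_p$ have a common value $\gamma$. It is positive, because $\gamma\bar M$ is a Schur complement of $\hat M$. This proves (9) with $t=(\gamma_o/\gamma-1)/M_{oo}$.

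If $m\ge2$, take $p=(0,2)$. Step 1 showed that $\hat f_p$ is a multiple of $f_p$, while (9) gives $\hat f_p=\gamma(f_p+tM_{po}f_o)$. Hence $t=0$. ∎

### A.4 Recovering the dynamics

*Proof of Theorem 1.* Use the labels of Lemma 3, and scale the learned costs so that $\gamma=1$. Let $\tau(p)$ be the step at which the learned planner uses input $p$. Each level of $\tau$ has $m$ elements, and $\tau(p)=0$ exactly when $|p|=0$.

Put $T=I+tb_of_o$. By (5) and (9), for $|q|\ge1$,

$$\hat f_q=f_qT,\qquad \hat M_{qp}=M_{qp}+tM_{op}\,f_qb_o .$$

*Step 1: $\hat A$ is invertible.* The rows $(\hat f_q,\hat M_{qo})=f_q\,[\,T,\ (1+tM_{oo})b_o\,]$ with $\tau(q)\ge2$ have rank $n$, by (G1) and because $T-tb_of_o=I$. By (4) with $j=2$, they also have the form $g\hat A\,[\hat A,\hat Be_1]$. So $\hat A$ has rank $n$.

Let $\hat b_p$ be the signed column of $\hat X_{\tau(p)}$ that belongs to input $p$. Identity (5) for the learned planner becomes

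$$
M_{qp}=f_q\,(T\hat b_p-tM_{op}b_o)\qquad\text{whenever }\tau(q)>\tau(p).\tag{11}
$$

*Step 2: the time order.* We show by induction that $\{p:\tau(p)=i\}=\{p:|p|=i\}$ for $i\le\nu+1$. Suppose this holds below $i$, but some $p$ has $\tau(p)=i<|p|$. The set $\{q:\tau(q)>i\}$ then contains an index with $|q|=i$. This set has at least $m(\nu+1)\ge n+m$ elements, so it also contains an index at a different step. Choose $n+1$ of its elements, including these two. By (11), the corresponding rows $(f_q,M_{qp})$ are dependent, contradicting (G3).

For $|p|\le\nu+1$, we can now compare (11) with (5) on at least $n$ rows. By (G1), $T\hat b_p=b_p+tM_{op}b_o$. In block form,

$$
T\hat X_i=(X_i+t\,b_oM_{o,i})\,\Pi_i,\qquad 0\le i\le\nu+1.\tag{12}
$$

Here $M_{o,i}$ is the part of row $o$ at step $i$, each $\Pi_i$ is a signed permutation matrix, and $\Pi_0=I$.

*Step 3: $t=0$.* By Lemma 3, only $m=1$ remains. Identify indices with steps and write $\Pi_i=\varepsilon_i\in\{\pm1\}$. Let $\hat\chi$ be the characteristic polynomial of $\hat A^{-1}$. The Cayley–Hamilton theorem and (12) give

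$$\sum_{k=0}^n\hat\chi_k\varepsilon_{k+j}\,(b_{k+j}+tM_{0,k+j}b_0)=0,\qquad j=0,1.$$

We also have $\sum_k\chi_kb_{k+j}=0$. Expand the case $j=0$ in the basis $b_0,\dots,b_{n-1}$, and the case $j=1$ in the basis $b_1,\dots,b_n$. With $\xi=t\chi_0^{-1}\sum_k\hat\chi_k\varepsilon_{k+1}M_{0,k+1}$, we obtain

$$
\begin{aligned}
\hat\chi_k\varepsilon_k&=\varepsilon_n\chi_k &&(1\le k<n),\\
\hat\chi_k\varepsilon_{k+1}-\varepsilon_{n+1}\chi_k&=\xi\chi_{k+1} &&(0\le k<n).
\end{aligned}\tag{13}
$$

If $\xi\ne0$, the cases $k=1,2$ give $|\xi|=2|\chi_1/\chi_2|=2|\chi_2/\chi_3|$, contrary to (G5). So $\xi=0$, and $\hat\chi_k\varepsilon_{k+1}=\varepsilon_{n+1}\chi_k$ for all $k\le n$. The definition of $\xi$ now gives $t\sum_k\chi_kM_{0,k+1}=0$. By (G5), $t=0$.

*Step 4: the signs.* Equation (12) now reads $\hat X_i=X_i\Pi_i$. Since $\hat X_{i+1}=\hat A^{-1}\hat X_i$,

$$A\hat A^{-1}X_i=X_i\,\Pi_{i+1}\Pi_i^{-1},\qquad 0\le i\le\nu .$$

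By (G4), there is a sign $\varepsilon$ with $\Pi_i=\varepsilon^iI$ for $i\le\nu+1$. As $X$ has rank $n$, we get $\hat A=\varepsilon A$. Then $\hat X_0=X_0$ gives $\hat B=\varepsilon B$.

The statement about $(\hat M,\hat F)$ is (9) with $t=0$. It implies $\hat u_1=\varepsilon u_1$ in the original labels, and $u_1$ is not identically zero. ∎

## Appendix B. Proof of Theorem 2: Smooth Costs

Fix $p,q$ with $|p|<|q|$. By (G1) and $n\ge3$, some $d$ has $Z(d)=\{p,q\}$. Fix the other inputs at $\sigma(d)$, and let $(v_p(x),v_q(x))$ solve $\rho_p=\rho_q=0$. This affine map is onto $\mathbb R^2$ and constant along $d$. Choose $\bar x$ with $(v_p,v_q)(\bar x)=(1,0)$. By Lemma 1(b), after adding a large multiple of $d$ to $\bar x$, all other inputs of the plan equal $\sigma(d)$ near $\bar x$. The points $\bar x$, one for each pair $(p,q)$, form the required finite set.

Near $\bar x$, input $q$ is unsaturated. In the coordinates $(x,u_p,u_q)\in\mathbb R^{n+2}$, the graph of the plan consists of two half-planes of dimension $n$:

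- where $v_p(x)\le1$, it is given by $\rho_q=\rho_p=0$;
- where $v_p(x)\ge1$, it is given by $\rho_q=0$ and $u_p=1$.

Their direction spaces differ, since $u_p$ varies only on the first. Together they therefore span the kernel of the row $(f_q,M_{qp},M_{qq})$.

Now take a smooth planner with the same plan near $\bar x$. The $C^1$ function $\partial\hat J/\partial u_q$ vanishes on both half-planes. Its derivative at $(\bar x,u(\bar x))$ thus satisfies

$$(\hat f_q,\hat M_{qp},\hat M_{qq})=\gamma\,(f_q,M_{qp},M_{qq}),$$

where $\gamma>0$ because $\hat M_{qq}>0$. The factor and the evaluation point depend on $(p,q)$.

By (4), $\hat f_q$ vanishes on $\ker\hat A$, and hence so does $f_q$. This holds for every $|q|\ge1$, so $\hat A$ is invertible. Applying (5) to both planners and cancelling $\gamma$ gives

$$f_q(\hat b_p-b_p)=0\qquad\text{whenever }|q|>|p|.$$

If $|p|\le\nu$, there are at least $n$ such $q$. Hence $\hat X_i=X_i$ for $i\le\nu$. Both $A$ and $\hat A$ map the rank-$n$ matrix $[X_1,\dots,X_\nu]$ to $[X_0,\dots,X_{\nu-1}]$. Therefore $\hat A=A$ and $\hat B=\hat AX_0=B$. ∎

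## Appendix C. Proof of Theorem 3: Stability

Suppose the theorem fails. Then there are $\theta_N\in\Theta$ whose models are at distance greater than $\sqrt N\,e_N$ from $\{\pm(A,B)\}$, where

$$e_N^2=\int_{\|x\|\le N}\|\hat u_0-u_0\|^2\,dx.$$

By compactness, $e_N\to0$, and we may assume that $\theta_N$ converges. Plans depend continuously on the state and the parameters, so the limit has first action $u_0$.

Apply Theorem 1 to the limit. By Remark 1, we may assume $\varepsilon=1$. Apply the relabeling and scale of the limit to every $\theta_N$. This relabeling fixes steps $0,\dots,\nu+1$. With hats now referring to $\theta_N$, we have $\hat\rho_p\to\rho_p$ and $(\hat A,\hat B)\to(A,B)$. We show that the model error is $\mathcal O(e_N)$, which is a contradiction.

*Test states.* Let $Z$ be either $\{p\}$ with $|p|=0$, or $\{o,p\}$ with $p\ne o$. Consider the states $y$ at which the inputs in $Z$ are unsaturated and $\rho_q(y,u(y))\ne0$ for all $q\notin Z$. We claim that the vectors $(y,u(y))$ span $\bigcap_{p\in Z}\ker\rho_p$.

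Take a linear functional that vanishes on them. Subtract a combination of the $\rho_p$, $p\in Z$, to cancel its coefficients on $Z$. For each generic $d\in\bigcap_{p\in Z}\ker f_p$, Lemma 1(b) supplies an open set of such states $y=x+sd$ with saturation pattern $\sigma(d)$. The $x$-part of the remainder is thus zero, and the rest vanishes by (★) and (G1). This proves the claim.

For each $Z$, fix finitely many states that give a spanning set. On a fixed small ball around each, and for large $N$, the two planners have the same unsaturated inputs and the same saturated values. So $\hat u_0-u_0$ is affine on the ball. By equivalence of norms, it is $\mathcal O(e_N)$ at the center.

*The objective.* At a test state for $Z=\{p\}$, we have $\hat u=u+\mathcal O(e_N)$ and $\hat\rho_p(y,\hat u)=0$. The spanning property gives

$$
\hat\rho_p=\gamma'_p\rho_p+\mathcal O(e_N)\qquad(|p|=0),\tag{14}
$$

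with $\gamma_p'\to1$. At a test state for $Z=\{o,p\}$, equation (14) gives

$$0=\hat\rho_o(y,\hat u)=\gamma'_oM_{op}(\hat u_p-u_p)+\mathcal O(e_N).$$

So again $\hat u=u+\mathcal O(e_N)$. Since $\hat\rho_p(y,\hat u)=0$, the row $\hat\rho_p$ lies within $\mathcal O(e_N)$ of $\operatorname{span}(\rho_o,\rho_p)$. As in Step 5 of Lemma 3, symmetry gives $(\gamma_p-\gamma_q)\bar M_{pq}=\mathcal O(e_N)$. Hence (9) holds up to $\mathcal O(e_N)$, with $\gamma\to1$ and $t\to0$.

*The model.* The $\hat X_i$ are bounded, so (11) holds up to $\mathcal O(e_N)$ for $|p|\le\nu+1$. By (G1), so does (12), with every $\Pi_i=I$.

If $m\ge2$, comparing (9) and (14) at $p=(0,2)$ gives $t=\mathcal O(e_N)$. If $m=1$, then (13) holds up to $\mathcal O(e_N)$ with all signs positive. Its two equations for $k=1$ give $\xi=\mathcal O(e_N)$. Since $\hat\chi\to\chi$, condition (G5) again gives $t=\mathcal O(e_N)$.

Thus $\hat X_i=X_i+\mathcal O(e_N)$ for $i\le\nu$. The identities $\hat A[\hat X_1,\dots,\hat X_\nu]=[\hat X_0,\dots,\hat X_{\nu-1}]$ and $\hat B=\hat A\hat X_0$ now give $(\hat A,\hat B)=(A,B)+\mathcal O(e_N)$. ∎

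## Appendix D. Proof of Proposition 1: General Position

For fixed invertible stable $A$, the map $B\mapsto F_0=B^\top SA$ is a linear bijection. So (G6) holds almost everywhere by Fubini's theorem.

Conditions (G1)–(G5) follow from the nonvanishing of countably many rational functions of $(A,B)$. It suffices to show that none of these is identically zero. The conditions do not depend on the state coordinates, so we may take $Q=I$ and $P=\operatorname{diag}(P_l)$.

Let $A=\operatorname{diag}(z_l)$ with $0<z_l<1$, and put

$$\omega_l(j)=\sum_{r=j+1}^{H-1}z_l^{2r}+P_lz_l^{2H},$$

dropping the last term if $H=\infty$. This quantity is positive and strictly decreasing in $j$. Expanding $J$ gives

$$
\begin{aligned}
[f_{(j,a)}]_l&=B_{la}z_l^{-j-1}\omega_l(j),\qquad [b_{(j,a)}]_l=B_{la}z_l^{-j-1},\\
M_{(j,a),(k,a')}&=R_{aa'}\mathbf 1_{j=k}+\sum_lB_{la}B_{la'}z_l^{-j-k-2}\omega_l(\max\{j,k\}).
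\end{aligned}
$$

**(G1).** The function $z_l^{-j-1}\omega_l(j)$ vanishes to order exactly $j+1$ at $z_l=0$. So for any finite index set $E$, the vectors $([f_q]_l)_{q\in E}$ span $\mathbb R^E$ as $z_l$ and row $l$ of $B$ vary. The same holds for $([b_q]_l)_{q\in E}$. Different $l$ use separate variables. For $|E|=n$, we can thus choose these $n$ vectors in turn, each outside the span of the previous ones.

**(G2).** Let only the first row $\beta$ of $B$ be nonzero. Each $M_{op}$ is a nonconstant polynomial in $\beta$. For $p=(j,a)\ne o$ and $q=(k,a')$ with $j<k$, the degree-two part of $M_{pq}M_{oo}-M_{po}M_{oq}$ is

$$\beta_{a'}z_1^{-k-2}\omega_1(k)\big(R_{11}\beta_az_1^{-j}-\mathbf 1_{j=0}R_{a1}\beta_1\big).$$

This is nonzero, since $a\ne1$ when $j=0$.

**(G3).** Scaling row $l$ of $B$ by $\beta_l$ turns the relevant determinant into $\beta_1\cdots\beta_n(\Delta_0+\sum_l\beta_l^2\Delta_l)$. Here $\Delta_l$ keeps only the $l$-th summand of $M_{qp}$ in the last column. It suffices to make $\Delta_1\ne0$.

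Set every $B_{1a}=1$. In row $q$, the ratio of the last entry to the first is proportional to $\omega_1(\max\{|q|,|p|\})/\omega_1(|q|)$. This is strictly increasing in $|q|$ up to $|p|$ and constant afterwards, so it is not constant on $E$. The first and last columns are therefore independent. Choose the other columns as in (G1).

**(G4).** Fix a signed permutation $\Gamma\ne\pm I$. Choose the first row $y$ of $X$ to have nonzero entries of distinct absolute values. Then $y$ and $y\Gamma$ are independent. Since $X$ has at least $n+1$ columns, its other rows can be chosen as in (G1) so that $y\Gamma$ and all $n$ rows of $X$ are independent. A nonzero minor of this matrix excludes $LX=X\Gamma$.

**(G5).** The conditions on $\chi$ alone clearly fail only on a proper algebraic set. For the last condition, take $B=e_1$. For $j\ge1$, we have $M_{0j}=z_1^j/(1-z_1^2)+\kappa z_1^{-j}$, with $\kappa$ independent of $j$. Since $\chi(1/z_1)=0$,

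$$\sum_k\chi_kM_{0,k+1}=\frac{z_1\chi(z_1)}{1-z_1^2}.$$

This is nonzero because all roots of $\chi$ exceed $1$. ∎

## Appendix E. Proofs of Propositions 2 and 3

### E.1 Proof of Proposition 2

*Part 1.* The true plan is linear, say $u_i=G_ix$. Under these inputs, a model $(\hat A,\hat B)$ produces states $\Phi_ix$. Each $\det\Phi_i$ is a polynomial in $(\hat A,\hat B)$ that equals $1$ at $(I,0)$. So all $\Phi_i$ are invertible for almost every model. Take $\hat c_i(y,v)=\frac12\|v-G_i\Phi_i^{-1}y\|^2$ and $\hat c_H=0$. The true plan has cost zero. The residuals depend on $u$ through a unit lower triangular matrix, so $\hat M\succ0$.

*Part 2.* Put $K=AQ^{-1}$, $\Sigma=BR^{-1}B^\top$ and $\Delta=Q^{-1}+KQK^\top+\Sigma$. The plan is $u_i=-R^{-1}B^\top\lambda_{i+1}$, with costates $\lambda_i=Qx_i+A^\top\lambda_{i+1}$ and $\lambda_H=Px_H$. Eliminating the states from the dynamics gives

$$
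\begin{aligned}
(Q^{-1}+\Sigma)\lambda_1-K^\top\lambda_2&=Ax,\\
\Delta\lambda_i-K\lambda_{i-1}-K^\top\lambda_{i+1}&=0\qquad(1<i<H),\\
(\Delta+P^{-1}-Q^{-1})\lambda_H-K\lambda_{H-1}&=0 .
\end{aligned}
$$

Since $K$ is invertible, the last two lines define an $n$-dimensional space of costate sequences. It depends only on $K$, $\Delta$ and $P^{-1}-Q^{-1}$. The first line puts this space in linear bijection with the initial states.

For $s$ near $1$, define $\hat Q$ near $Q$ by $\hat Q^{-1}+K\hat QK^\top+s\Sigma=\Delta$. With $Y=Q^{-1}\frac{d\hat Q}{ds}Q^{-1}$, the linearized equation at $s=1$ is $Y-AYA^\top=\Sigma$. The operator on the left is invertible because $A$ is stable, so the implicit function theorem applies. Also $Y\succeq0$ and $Y\ne0$. Set

$$\hat A=K\hat Q,\qquad \hat B=\sqrt s\,B,\qquad \hat R=R,\qquad \hat P^{-1}=P^{-1}-Q^{-1}+\hat Q^{-1}.$$

This planner has the same space of costate sequences. Its plan is therefore $u(L_sx)$ for some invertible $L_s$. A change of its state coordinates removes $L_s$ and preserves $\det\hat A$. Finally, $\frac{d}{ds}\log|\det\hat A|=\operatorname{tr}(YQ)>0$ at $s=1$. ∎

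### E.2 Proof of Proposition 3

The matrices $X_0,\dots,X_{H-3}$ have $m(H-2)<n$ columns in total. So infinitely many invertible $\hat A$ satisfy $\hat A^{-1}X_i=A^{-1}X_i$ for $0\le i\le H-3$. With $\hat B=\hat AX_0$, we get $\hat X_i=X_i$ for $i\le H-2$.

Let $M_{ii}$ be the diagonal block of $M$ at step $i$, and take

$$\hat c_i(y,v)=\tfrac12v^\top M_{ii}v+v^\top F_i\hat A^{-i}y,\qquad \hat c_H=0 .$$

Since $\hat A^{-i}\hat x_i=x+\sum_{j<i}X_ju_j$ for $i<H$, identity (5) gives $\hat J=\frac12u^\top Mu+u^\top Fx$. The two planners therefore have the same plan. ∎
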